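# A Short Proof of the Convergence of the Barzilai and Borwein Gradient Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Raydan proved that the Barzilai and Borwein gradient method converges on every strictly convex quadratic function, although the error may grow from one iteration to the next. We prove this theorem, for any starting point and any nonzero first steplength, by exhibiting a quantity that controls the error and decreases at every iteration after the first. The proof expands one step, recognizes two sums of squares, and adds a telescoping series. It needs no eigenvector expansion, no induction over the spectrum and no compactness argument.

For the same functions, the inequality also gives an explicit R-linear bound that is independent of the dimension. From it we obtain an elementary proof of Yang and Yuan's bound $(\kappa-1)/(\kappa+1)$ on the convergence factor, where $\kappa>1$ is the condition number of the Hessian.

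## Chapter 1. Introduction

This paper concerns the Barzilai and Borwein gradient method for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx+c,$$

where $A$ is symmetric positive definite (SPD). We write $x_*$ for the minimizer, $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $A$, and $\kappa=\kappa(A)=\lambda_{\max}/\lambda_{\min}$.

Barzilai and Borwein [2] introduced the method in 1988 and analyzed it for $n=2$. Convergence for all $n$ is the main theorem of Raydan's thesis [7, Theorem 4.1]; see also [8]. Since neither $f$ nor the error is monotone, Raydan expands the error in eigenvectors and treats the coefficients one at a time, starting from the smallest eigenvalue. Friedlander, Martínez, Molina and Raydan [4] extended this approach to longer delays, and Dai and Liao [3] refined it to obtain R-linear convergence. Azmi and Kunisch [1] used spectral techniques to cover Hilbert spaces.

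The simplest earlier proof known to us is that of Li and Sun [5], which also gives the convergence factor $1-1/\kappa$. It assigns each eigenvector coefficient one of two modes at each iteration and estimates the coefficient in each mode. It then proceeds by induction over the eigenvalues, with a minimal counterexample argument inside the inductive step.

In 2026, Yang and Yuan [9] obtained the sharp factor $(\kappa-1)/(\kappa+1)$ by means of invariant measures and ergodic theory. In [10], the work closest in spirit to ours, they construct a Lyapunov function: a product of powers of the norms of the two extreme spectral components of the gradient. That function vanishes whenever either component does, so it does not control the error. Their convergence proof therefore also needs compactness and an induction over subsets of the spectrum. A further proof of R-linear convergence [11] takes Raydan's theorem as an input.

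Our proof uses instead the quantity

$$V_k=e_{k+1}^TA^{-1}e_{k+1}+t_k\|e_k\|^2,$$

where $e_k=x_k-x_*$, $t_k$ is the steplength and the norm is Euclidean. A few lines of algebra give $V_k-V_{k+1}\ge\frac12t_k\|e_k\|^2$ for $k\ge1$, and the theorem follows by summation. Potentials that couple two consecutive iterates with the steplength were used by Malitsky and Mishchenko [6] and by Zhou, Ma and Yang [12], for methods that restrict the growth of the steplength. To our knowledge, the inequality above for the unmodified method is new. None of our proofs relies on a result from the works just cited.

The remaining chapters are arranged as follows.

In Chapter 2, we state the method and the three relations that we use.

In Chapter 3, we prove that $V_k$ decreases.

In Chapter 4, we deduce Raydan's theorem, for both Barzilai and Borwein steplengths.

In Chapter 5, which is not needed for that theorem, we derive rates of convergence.

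Chapter 6 closes with some remarks on the scope of the argument.

## Chapter 2. The Barzilai and Borwein Method

In this chapter we fix the notation. Let $e_k=x_k-x_*$ and $g_k=\nabla f(x_k)=Ae_k$. The method of [7, Algorithm 2.2] is the following.

**Algorithm 2.1 (Barzilai and Borwein Method for Quadratics)**

Choose $x_0\in\mathbb R^n$ and a real number $\alpha_0\ne0$. For $k=0,1,\dots$, as long as $g_k\neq0$, compute

$$s_k=-\frac1{\alpha_k}\,g_k,\qquad x_{k+1}=x_k+s_k,\qquad \alpha_{k+1}=\frac{s_k^TAs_k}{s_k^Ts_k}.$$

If $g_j=0$ for some $j$, we continue the sequences by setting $x_{k}=x_*$ and $\alpha_{k}=\lambda_{\max}$ for all $k>j$. Finite termination then needs no separate treatment.

Put $t_k=1/\alpha_k$. When $g_k\ne0$, the step $s_k$ is a nonzero multiple of $g_k$, so $\alpha_{k+1}$ is the Rayleigh quotient $g_k^TAg_k/g_k^Tg_k$. Hence, for all $k\ge1$,

$$e_{k+1}=e_k-t_kg_k,\quad\text{or equivalently}\quad g_{k+1}=(I-t_kA)g_k, \tag{2.1}$$

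$$g_k^T(I-t_{k+1}A)g_k=0, \tag{2.2}$$

$$1/\lambda_{\max}\le t_k\le 1/\lambda_{\min}. \tag{2.3}$$

The proofs below use only these three relations. They therefore apply to any sequences $\{t_k\}_{k\ge1}$ and $\{g_k\}_{k\ge1}$ that satisfy them, with $e_k=A^{-1}g_k$.

## Chapter 3. A Decreasing Quantity

In this chapter we prove the inequality on which the paper rests.

**Lemma 3.1** Let $A$ be SPD, let (2.1)–(2.3) hold, and define

$$V_k=e_{k+1}^TA^{-1}e_{k+1}+t_k\|e_k\|^2 .$$

Then, for all $k\ge1$,

$$V_k-V_{k+1}\ \ge\ \tfrac12\,t_k\|e_k\|^2. \tag{3.1}$$

**Proof:** Write $e=e_k$, $g=Ae$, $t=t_{k+1}$ and $B=I-tA$, so that (2.2) reads $g^TBg=0$. Substituting $e_{k+2}=e_{k+1}-tAe_{k+1}$ in the definition of $V_{k+1}$ gives

$$V_{k+1}=e_{k+1}^TA^{-1}e_{k+1}-t\,e_{k+1}^TBe_{k+1}.$$

Since $e_{k+1}=e-t_kg$ and $g^TBg=0$, it follows that

$$V_k-V_{k+1}=t_k\left(\|e\|^2-2t\,e^TBg\right)+t\,e^TBe. \tag{3.2}$$

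For the first term, $e^TBg=e^Tg-t\|g\|^2$ gives

$$\|e\|^2-2t\,e^TBg=\tfrac12\|e\|^2+\tfrac12\|e-2tg\|^2\ \ge\ \tfrac12\|e\|^2 .$$

For the second, we use $g^TBg=0$ once more:

$$e^TBe=e^TBe-t^2g^TBg=e^T(I-t^2A^2)Be=(Be)^T(I+tA)(Be)\ \ge\ 0.$$

As $t_k$ and $t$ are positive, (3.1) follows from (3.2). □

The weight $A^{-1}$ has a simple explanation. When $V_{k+1}$ is written in terms of $e_k$, the coefficient of $t_k^2$ is $-t\,g^TBg$, and the Barzilai and Borwein steplength is exactly the one that makes it vanish. For this reason the size of $t_k$ plays no role in the proof. In particular, (3.1) also holds for $k=0$ when $\alpha_0>0$.

**Example 3.1** Take the data of [7, Example 3.1]: $A=\mathrm{diag}(1,2,12)$, $x_*=0$, $x_0=(1,1,1)^T$ and $\alpha_0=1$. Then $e_1=(0,-1,-11)^T$, $t_1=149/1737$ and $e_2\approx(0,-0.828,0.323)^T$. The squared error rises from $\|e_0\|^2=3$ to $\|e_1\|^2=122$. Nevertheless $V_0\approx13.58$ and $V_1\approx10.82$, a decrease larger than the guaranteed $3/2$.

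## Chapter 4. Convergence Analysis for the Quadratic Case

In this chapter we obtain Raydan's theorem by summing (3.1).

**Theorem 4.1** Let $f$ be a strictly convex quadratic function on $\mathbb R^n$ with minimizer $x_*$. For any $x_0$ and any $\alpha_0\ne0$, Algorithm 2.1 either reaches $x_*$ in finitely many steps or generates a sequence that converges to $x_*$.

**Proof:** By (2.3), Lemma 3.1 and $V_{N+1}\ge0$, for every $N\ge1$,

$$\frac1{2\lambda_{\max}}\sum_{k=1}^N\|e_k\|^2\ \le\ \sum_{k=1}^N\tfrac12t_k\|e_k\|^2\ \le\ V_1-V_{N+1}\ \le\ V_1 .$$

Thus $\sum_k\|e_k\|^2$ is finite, and so $e_k\to0$. □

Raydan remarks that the theorem also holds for the second Barzilai and Borwein choice,

$$\hat\alpha_{k+1}=\frac{s_k^TA^2s_k}{s_k^TAs_k}.$$

This case follows by a known change of variables (see [7, Chapter 2] and [9, Lemma 1]). The scalar $\hat\alpha_{k+1}$ is the Rayleigh quotient of $A$ at $A^{1/2}g_k$. Hence the vectors $A^{1/2}e_k$ and $A^{1/2}g_k$ satisfy (2.1)–(2.3) with $t_k=1/\hat\alpha_k$. The proof above gives $A^{1/2}e_k\to0$, and so $e_k\to0$.

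## Chapter 5. Convergence Rate for the Quadratic Case

In this chapter we show that Lemma 3.1 also yields R-linear convergence and the sharp worst-case factor. Throughout, $A$ is SPD and (2.1)–(2.3) hold, as they do for Algorithm 2.1. The bounds start from the index $1$ because $\alpha_0$ is arbitrary.

### 5.1 An Explicit R-linear Bound

**Theorem 5.1** Let $A$ be SPD and let (2.1)–(2.3) hold. Then, for all $k\ge1$,

$$\|e_k\|^2\le\kappa^2\Big(1-\frac1{2\kappa}\Big)^{k-1}\|e_1\|^2. \tag{5.1}$$

In particular,

$$\|g_k\|\le\kappa^2\|g_1\|. \tag{5.2}$$

**Proof:** By (2.1),

$$V_k=t_k\,e_k^T\left[(t_kA)^{-1}+t_kA-I\right]e_k .$$

By (2.3), each eigenvalue $\mu$ of $t_kA$ lies in $[1/\kappa,\kappa]$, so $\mu^{-1}+\mu-1\le\kappa$. Thus $V_k\le\kappa t_k\|e_k\|^2$, and (3.1) gives $V_{k+1}\le(1-\frac1{2\kappa})V_k$. Therefore

$$t_k\|e_k\|^2\le V_k\le\Big(1-\frac1{2\kappa}\Big)^{k-1}\kappa\,t_1\|e_1\|^2 .$$

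Since $t_1/t_k\le\kappa$, we obtain (5.1). Finally,

$$\|g_k\|\le\lambda_{\max}\|e_k\|\le\lambda_{\max}\,\kappa\|e_1\|\le\kappa^2\|g_1\|.\qquad\square$$

### 5.2 The Sharp Convergence Factor

Raydan [7, Chapter 3] relates the method to the shifted power method. From that point of view, shifting $A$ and all the $\alpha_k$ by the same constant only rescales the gradients. Lemma 5.1 applies (5.2) to the shifted problem.

**Lemma 5.1** Let $A$ be SPD and let (2.1)–(2.3) hold. Let $\sigma$ be a real number outside $[\lambda_{\min},\lambda_{\max}]$, and let $\tilde A=\pm(A-\sigma I)$, with the sign that makes $\tilde A$ SPD. Then, for all $k\ge1$,

$$\|g_{k+1}\|\le\kappa(\tilde A)^2\,\|g_1\|\prod_{j=1}^k|1-\sigma t_j| .$$

**Proof:** For $j\ge1$, define $\tilde t_j$ by $1/\tilde t_j=\pm(1/t_j-\sigma)$, with the same sign. By (2.3), this number lies between the extreme eigenvalues of $\tilde A$. In particular $1-\sigma t_j\neq0$, and direct substitution gives

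$$I-\tilde t_j\tilde A=\frac{I-t_jA}{1-\sigma t_j}.$$

Hence the scalars $\tilde t_j$ and the vectors

$$\tilde g_j=g_j\Big/\prod_{i=1}^{j-1}(1-\sigma t_i)$$

satisfy (2.1)–(2.3) for the matrix $\tilde A$. By (5.2), $\|\tilde g_{k+1}\|\le\kappa(\tilde A)^2\|g_1\|$, which is the claim. □

We now use one shift on each side of the spectrum. The idea of balancing the two ends of the spectrum against each other, and the resulting convergence factor, are those of Yang and Yuan [9]. Lemma 5.1 replaces their ergodic argument and supplies an explicit prefactor.

**Theorem 5.2** Let $A$ be SPD with $\kappa>1$, and let (2.1)–(2.3) hold. Then, for all $k\ge1$,

$$\|g_{k+1}\|\le3\,(2k+\kappa)^2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_1\| .$$

**Proof:** Fix $k$ and set

$$\delta=\frac{\lambda_{\max}-\lambda_{\min}}{2k+\kappa-1},\qquad p=\lambda_{\min}-\delta,\qquad q=\lambda_{\max}+\delta .$$

Then $0<\delta<\lambda_{\min}$, so $p>0$. Both $A-pI$ and $qI-A$ are SPD with condition number $2k+\kappa$. By (2.3), the numbers $1-pt_j$ and $qt_j-1$ are positive.

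Let $\tau$ be the arithmetic mean of $t_1,\dots,t_k$. Apply Lemma 5.1 with $\sigma=p$ and with $\sigma=q$. The inequality of arithmetic and geometric means then gives

$$\|g_{k+1}\|\le(2k+\kappa)^2\,\|g_1\|\,\big(\min\{1-p\tau,\ q\tau-1\}\big)^k .$$

The minimum is at most the weighted average

$$\frac{q(1-p\tau)+p(q\tau-1)}{q+p}=\frac{q-p}{q+p}=\frac{\kappa-1}{\kappa+1}\Big(1+\frac2{2k+\kappa-1}\Big)\le\frac{\kappa-1}{\kappa+1}\Big(1+\frac1k\Big).$$

Since $(1+1/k)^k<3$, the result follows. □

The factor $(\kappa-1)/(\kappa+1)$ cannot be lowered, as the example in [5, Proposition 2] shows. Let $g_0$ be the sum of unit eigenvectors for $\lambda_{\min}$ and $\lambda_{\max}$, and let $\alpha_0=(\lambda_{\min}+\lambda_{\max})/2$. Each step multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$, so they keep equal magnitudes and $\alpha_k=\alpha_0$ for all $k$.

## Chapter 6. Concluding Remarks

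On a strictly convex quadratic, the Barzilai and Borwein method is a descent method for $V_k$ from the index $1$ on, and its convergence follows from that fact alone.

The proofs in Chapters 3 and 4 never use the dimension or the existence of eigenvectors. They hold unchanged for a bounded self-adjoint operator $A$ on a real Hilbert space with $\lambda_{\min}I\le A\le\lambda_{\max}I$ and $\lambda_{\min}>0$. Convergence in that setting was proved in [1].

The cancellation in Lemma 3.1 uses a constant Hessian, one fixed steplength rule and a delay of exactly one iteration. We make no claim for nonquadratic functions, for methods that switch between the two steplengths, or for the longer delays of [4]. It would be interesting to know whether the last two admit a similar decreasing quantity, and whether the prefactor in Theorem 5.2 can be made independent of $k$.

## Bibliography

[1] B. AZMI and K. KUNISCH. Analysis of the Barzilai-Borwein step-sizes for problems in Hilbert spaces. *J. Optim. Theory Appl.*, 185:819–844, 2020.

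[2] J. BARZILAI and J.M. BORWEIN. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8:141–148, 1988.

[3] Y.-H. DAI and L.-Z. LIAO. R-linear convergence of the Barzilai and Borwein gradient method. *IMA Journal of Numerical Analysis*, 22:1–10, 2002.

[4] A. FRIEDLANDER, J.M. MARTÍNEZ, B. MOLINA and M. RAYDAN. Gradient method with retards and generalizations. *SIAM Journal on Numerical Analysis*, 36:275–289, 1999.

[5] D. LI and R. SUN. On a faster R-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.

[6] Y. MALITSKY and K. MISHCHENKO. Adaptive gradient descent without descent. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[7] M. RAYDAN. *Convergence Properties of the Barzilai and Borwein Gradient Method.* Ph.D. thesis, Rice University, Houston, 1991.

[8] M. RAYDAN. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA Journal of Numerical Analysis*, 13:321–326, 1993.

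[9] S. YANG and Y.-X. YUAN. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

[10] S. YANG and Y.-X. YUAN. Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics. arXiv:2609.12084, 2026.

[11] S. YANG and Y.-X. YUAN. R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100, 2026.

[12] D. ZHOU, S. MA and J. YANG. AdaBB: Adaptive Barzilai-Borwein method for convex optimization. arXiv:2401.08024, 2024.
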